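\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prob}{Om\mid r\text{-}a(M_1)\mid C_{\max}}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}

\title{Approximability of Open-Shop Scheduling on Three or More Machines with a Single Unavailability Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization in an open shop with a fixed number $m$ of machines, one of which is unavailable during a prescribed interval. Interrupted operations are resumable. The problem has a fully polynomial-time approximation scheme for $m=2$, and it has a polynomial-time approximation scheme (PTAS) for every fixed $m$ if the interval is absent. We show that one interval and a third machine together rule out a PTAS: unless $\PNP$, no polynomial-time algorithm has a ratio below $13/12$ for $m=3$, or below $5/4$ for $m\geq4$. We also give a $(3/2+\varepsilon)$-approximation algorithm for every fixed $m$, which is a PTAS on instances where the load of the affected machine does not fit before the interval. Finally, if two of the machines have one interval each, then for every fixed $m\geq3$ the ratio $2+\varepsilon$ is achievable, and no ratio below $2$ is achievable unless $\PNP$.
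\end{abstract}

\section{Introduction}

Planned maintenance takes a machine out of service for a period that is known when the schedule is built. For open shops, the study of such a maintenance period (MP) goes back to Breit et al.~\cite{breit} and has concentrated on two machines. We ask how much of the two-machine theory survives when further, continuously available machines are added.

An open-shop instance has a set $N$ of $n$ jobs and machines $M_1,\ldots,M_m$. Job $j$ needs $p_{j,i}$ units of time on $M_i$ and may visit the machines in any order. No job or machine takes part in two operations at once, and the goal is to minimize the \emph{makespan}, the time at which the last operation completes. This problem is denoted by $Om\Vert C_{\max}$. We add an MP $[s,e]$ on $M_1$ and use the \emph{resumable} model: an operation in progress on $M_1$ at time $s$ continues at time $e$, and no other preemption is allowed. The resulting problem is denoted by $\prob$. Throughout, $m$ is a constant.

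A $\rho$-approximation algorithm runs in polynomial time and returns a schedule within a factor $\rho$ of the optimum. A polynomial-time approximation scheme (PTAS) provides a $(1+\varepsilon)$-approximation algorithm for each $\varepsilon>0$. It is fully polynomial (an FPTAS) if its running time also depends polynomially on $1/\varepsilon$.

For two machines and one MP, Breit et al.~\cite{breit} proved NP-hardness and obtained the ratio $4/3$, and Lorigeon et al.~\cite{lorigeon} gave a pseudo-polynomial algorithm. Kubzin et al.~\cite{kubzin} designed PTASs that allow either several MPs on one machine or one MP on each machine. Recently, Lu et al.~\cite{lu} obtained an FPTAS for one MP. They focus on the case in which $s$ is smaller than the load $\ell_1$ of $M_1$, because the case $s\geq\ell_1$ is solvable in linear time~\cite{shakhlevich}.

Without MPs, the open shop is NP-hard for $m\geq3$~\cite{gonzalez}, but Sevastianov and Woeginger~\cite{sw} gave a PTAS for every fixed $m$. The lower bound of $5/4$ on the approximation ratio due to Williamson et al.~\cite{williamson}, which a recent preprint raises to $4/3$~\cite{fourthirds}, requires an unbounded number of machines. With MPs and unrestricted preemption, polynomial-time algorithms are known~\cite{blazewicz}. We are not aware of earlier work on whether $\prob$ has a PTAS for $m\geq3$. The schemes of~\cite{lu} and~\cite{sw} make it natural to expect one.

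We show that this expectation is false unless $\PNP$. It is NP-hard to achieve a ratio below $13/12$ for $m=3$, or below $5/4$ for $m\geq4$ (Theorem~\ref{thm:hard}). The hard instances satisfy $s=\ell_1$, so they belong to the case that is solvable in linear time on two machines. On the positive side, we give a $(3/2+\varepsilon)$-approximation algorithm for every fixed $m$. Its ratio improves to $1+\varepsilon$ if $s<\ell_1$ or $s\geq(1+\varepsilon)\ell_1$ (Theorem~\ref{thm:alg}). We then determine, for $m\geq3$ and assuming $\mathsf{P}\neq\mathsf{NP}$, which distributions of MPs over the machines admit a PTAS and which admit a constant ratio. For one MP on each of two machines, the approximation threshold is exactly $2$ (Theorem~\ref{thm:patterns}).

Section~\ref{sec:pre} introduces the structural property behind the algorithm, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:hard} proves the lower bounds for one MP. Section~\ref{sec:several} treats several MPs, and Section~\ref{sec:conclusion} lists the remaining gaps.

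\section{Preliminaries}\label{sec:pre}

All data are nonnegative integers encoded in binary, and $s<e$. An operation with processing time zero is absent. Let
\[
\ell_i=\sum_{j\in N}p_{j,i},\qquad d_j=\sum_{i=1}^m p_{j,i},\qquad L=\max_i\ell_i
\]
denote the load of $M_i$, the length of job $j$, and the maximum load. The optimal makespan $\OPT$ is at least $L$. We assume $\ell_1>0$, since otherwise the MP is irrelevant.

For an operation $o$, we write $p(o)$, $t(o)$, and $c(o)$ for its processing, starting, and completion times. The operation occupies its job and its machine during $[t(o),c(o))$, including any interruption. For two operations of the same job or machine, $o$ \emph{precedes} $o'$ if $c(o)\leq t(o')$.

An operation on one of $M_2,\ldots,M_m$ is \emph{leading} if it precedes an operation of the same job on $M_1$, and \emph{trailing} otherwise. A schedule is \emph{separated} if, on each of $M_2,\ldots,M_m$, all leading operations precede all trailing operations. In a separated schedule, a delay on $M_1$ cannot travel through the other machines and return to $M_1$.

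For $m=2$, both canonical forms of an optimal schedule in~\cite[Lemma~1]{lu} are separated. The instances in Section~\ref{sec:hard} show that for $m\geq3$ there may be no separated optimal schedule. The next lemma bounds the cost of separation when $M_1$ has to finish before the MP.

\begin{lemma}\label{lem:sep}
Suppose that a schedule has makespan $T$ and that $M_1$ finishes at time $D\leq s$. Then there is a separated schedule of makespan at most $T+D/2$ in which $M_1$ finishes by time $D$.
\end{lemma}

\begin{proof}
If some operation $o$ on $M_1$ satisfies $t(o)<D/2<c(o)$, let $v=c(o)$. Otherwise, let $v=D/2$. Let $F$ be the set of jobs with an operation on $M_1$ that completes by time $v$. These operations start by time $D/2$, and all other operations on $M_1$ start at or after $v$. Note that $0\leq D-v\leq D/2$. Modify the schedule as follows.
\begin{enumerate}
\item Leave the leading operations of the jobs in $F$ in place.
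\item On $M_1$, delay the jobs in $F$ by $D-v$ and advance the other jobs by $v$.
\item Delay every remaining operation by $D/2$.
\end{enumerate}

On $M_1$, the jobs outside $F$ now lie in $[0,D-v]$ and the jobs in $F$ lie in $[D-v,D]$. On every other machine, the operations left in place complete by $D/2$, and the delayed operations start at or after $D/2$. Hence no machine has a conflict.

Along the route of a job in $F$, the delays $0$, $D-v$, and $D/2$ occur in nondecreasing order. A job outside $F$ completes its operation on $M_1$, if it has one, by $D-v\leq D/2$, and all its other operations are delayed by $D/2$. Hence no job has a conflict.

The leading operations of the new schedule are exactly those in item~1, so the schedule is separated. No operation is delayed by more than $D/2$.
\end{proof}

\section{A $(3/2+\varepsilon)$-approximation algorithm}\label{sec:alg}

The algorithm solves an instance of constant size exactly and then inserts the omitted operations greedily. The division into large, medium, and small jobs and the greedy insertion follow Sevastianov and Woeginger~\cite{sw}. The additional difficulty is that even a tiny amount of work pushed past $s$ on $M_1$ may increase the makespan arbitrarily. We therefore keep all the work of $M_1$ in the constant-size instance and use Lemma~\ref{lem:sep} to bound the optimum of that instance.

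\subsection{The reduced instance}

Fix a rational $\varepsilon\in(0,1]$, and set $\delta=\varepsilon/3$ and $\alpha_k=(\delta/(m+2))^k$. The total length of all jobs is at most $mL$. Hence there is an integer $k$ with $0\leq k<\lceil m/\delta\rceil$ such that the jobs with $\alpha_{k+1}L<d_j\leq\alpha_kL$ have total length at most $\delta L$. Call these jobs \emph{medium}, the longer jobs \emph{large}, and the shorter jobs \emph{small}. The number $K$ of large jobs is at most $m/\alpha_k$, so every small job satisfies
\begin{equation}\label{eq:small}
(K+2)d_j\leq\frac{m+2}{\alpha_k}\,\alpha_{k+1}L=\delta L.
\end{equation}

The operations on $M_1$ of the medium and small jobs are called \emph{items}. Set
\[
\theta=\frac{\delta\ell_1}{2(K+1)}.
\]
An item is \emph{long} if its length exceeds $\theta$, and \emph{short} otherwise. Group the short items into \emph{blocks} by closing a block as soon as its length exceeds $\theta$. Every block has length at most $2\theta$, and at most one has length at most $\theta$.

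The reduced instance $I'$ has the same MP as the original instance. It contains the large jobs, together with a single-operation job on $M_1$ for each long item and each block. It has at most $K+2(K+1)/\delta+1$ jobs, a number bounded in terms of $m$ and $\varepsilon$. Let $\OPT'$ be its optimal makespan.

\begin{proposition}\label{prop:reduced}
The reduced instance satisfies
\[
\OPT'\leq\OPT+\tfrac12\min\{s,\OPT\}+\delta\ell_1.
\]
If $s<\ell_1$ or $s\geq(1+\delta)\ell_1$, then $\OPT'\leq\OPT+\delta\ell_1$.
\end{proposition}

\begin{proof}
Take an optimal schedule of the original instance and retain only the large jobs and the items. Let $D\leq\OPT$ be the time at which $M_1$ finishes. Since $s<\ell_1$ implies $D>s$, the following two cases prove both claims.

\medskip\noindent\textit{Case 1: $D>s$ or $s\geq(1+\delta)\ell_1$.}
Keep the large jobs in place. They leave at most $K+1$ gaps on $M_1$ within $[0,D]$. The capacity of a gap is the amount of time in it during which $M_1$ is available. Remove the short items, and process the long items of each gap consecutively from its beginning. Then append blocks to the gaps for as long as some block fits into some gap. If all blocks are placed, then $\OPT'\leq\OPT$.

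Otherwise, each gap has unused capacity less than $2\theta$, so the total unused capacity $u$ is less than $2(K+1)\theta=\delta\ell_1$. The remaining blocks have total length $w\leq u$, because the gaps originally held all items. Process these blocks consecutively from time $D$. If $D>s$, then $D>e$, and the MP does not affect them. If $D\leq s$, then
\[
D+w=\ell_1+u<(1+\delta)\ell_1\leq s,
\]
and again the MP does not affect them. Thus they complete at $D+w$, and $\OPT'\leq\OPT+\delta\ell_1$.

\medskip\noindent\textit{Case 2: $D\leq s<(1+\delta)\ell_1$.}
By Lemma~\ref{lem:sep}, we may pass to a separated schedule of makespan at most $\OPT+D/2$ in which $M_1$ finishes by $D$. Let $o_1,\ldots,o_q$ be the operations on $M_1$ other than the short items, in processing order. If $q=0$, process the blocks consecutively from time zero. Otherwise, let $g_r$ be the total length of the short items preceding $o_r$, and let $g$ be the total length of all short items.

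Fix any order of the blocks. Let $g'_r$ be the length of the shortest prefix of this order, possibly empty, whose length is at least $g_r$. Then
\[
0\leq g'_1\leq\cdots\leq g'_q\leq g,\qquad 0\leq g'_r-g_r<2\theta.
\]
Remove the short items and delay each $o_r$ by $g'_r-g_r$. The space between $o_r$ and $o_{r+1}$ was at least $g_{r+1}-g_r$, so it is now at least $g'_{r+1}-g'_r$. Similarly, the space before $o_1$ is at least $g'_1$, and the space between $o_q$ and $D$ is at least $g-g'_q$. The blocks therefore fit into these spaces in the fixed order, and $M_1$ still finishes by $D$.

Leave the leading operations in place and delay all trailing operations by $2\theta$. The delays are nondecreasing along the route of every job. Since the schedule is separated, they are also nondecreasing along each of $M_2,\ldots,M_m$. The result is a feasible schedule for $I'$ of makespan at most $\OPT+D/2+2\theta$. Finally, $D\leq\min\{s,\OPT\}$ and $2\theta\leq\delta\ell_1$.
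\end{proof}

\subsection{The algorithm}

\begin{mdframed}
\textbf{Algorithm BL}

\smallskip\noindent\textbf{Step 1.} Classify the jobs and construct $I'$.

\smallskip\noindent\textbf{Step 2.} For every linear order of the operations of $I'$, schedule each operation as early as possible after all earlier operations of its job and its machine. Keep a schedule of minimum makespan, and replace each block by its items.

\smallskip\noindent\textbf{Step 3.} Set aside the unscheduled operations of the medium jobs. If the item of a small job is interrupted by the MP, set aside the other operations of that job as well.

\smallskip\noindent\textbf{Step 4.} Insert the other unscheduled operations one at a time. In each iteration, choose an operation that can start earliest without overlapping a scheduled operation of its job or machine, and start it at that time.

\smallskip\noindent\textbf{Step 5.} Process the operations set aside one after another at the end of the schedule, and return the result.
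\end{mdframed}

\begin{theorem}\label{thm:alg}
For fixed $m$ and $\varepsilon$, Algorithm BL runs in polynomial time and returns a schedule for $\prob$ of makespan at most
\[
(1+\varepsilon)\OPT+\tfrac12\min\{s,\OPT\}\leq\bigl(\tfrac32+\varepsilon\bigr)\OPT.
\]
If $s<\ell_1$ or $s\geq(1+\varepsilon)\ell_1$, the makespan is at most $(1+\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
Step~2 examines a constant number of orders. One of them lists the operations of an optimal schedule for $I'$ by starting time, so Step~2 attains $\OPT'$. In Step~4, the earliest feasible start of an operation is zero or the completion time of a scheduled operation. Thus all steps take polynomial time.

Consider an operation $o$ of a job $j$ that is inserted on $M_i$ in Step~4. Let $\tau<t(o)$ be a time at which neither $M_i$ nor $j$ is occupied at the end of Step~4. Consider the first iteration that chooses a starting time greater than $\tau$. When this iteration begins, $o$ is unscheduled and cannot start at $\tau$. Hence some scheduled operation of $M_i$ or $j$ starts in $(\tau,\tau+p(o))$. All operations inserted in earlier iterations start by time $\tau$, so this operation was scheduled in Step~2.

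Step~2 schedules at most $K$ operations on $M_i$ and at most one operation of $j$. The times $\tau$ described above therefore have total measure at most $(K+1)d_j$. Job $j$ is not interrupted, so it is occupied for $d_j$ units of time. By~\eqref{eq:small},
\[
c(o)\leq\ell_i+d_j+(K+1)d_j\leq(1+\delta)L.
\]
Step~5 adds at most $\delta L$ for the medium jobs and at most $\delta L$ for the one small job that may have been set aside. The final makespan is therefore at most
\begin{equation}\label{eq:final}
\max\{\OPT',(1+\delta)L\}+2\delta L.
\end{equation}
Both claims follow from Proposition~\ref{prop:reduced}, since $\ell_1\leq L\leq\OPT$ and $3\delta=\varepsilon$.
\end{proof}

The loss beyond $1+\varepsilon$ comes only from grouping the items, and it can be avoided in pseudo-polynomial time. A dynamic program over the items finds all attainable vectors of item loads in the at most $K+1$ gaps on $M_1$; there are at most $(\ell_1+1)^{K+1}$ of them. Trying each vector with each order of the large jobs' operations schedules the large jobs and the items with makespan at most $\OPT$. Then~\eqref{eq:final} holds with $\OPT$ in place of $\OPT'$. The next section shows that a constant loss is unavoidable in polynomial time unless $\PNP$.

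\section{Inapproximability}\label{sec:hard}

We reduce from the NP-complete problem \textsc{Partition}~\cite{garey}: given positive integers $z_1,\ldots,z_r$ with sum $2E$, decide whether some subset has sum $E$. For each $z_h$, we create a \emph{partition job} whose only operation has length $z_h$ and belongs to $M_1$.

Two ingredients are classical. Gonzalez and Sahni~\cite{gonzalez} encode \textsc{Partition} by pinning an operation inside a fully loaded machine, and a long MP is commonly used as a deadline~\cite{breit,kubzin}. With a single MP, however, the other machines have no deadline, and a job that ends on one of them can be slightly late at almost no cost. To obtain a constant gap, we force every near-optimal schedule to contain the chain
\begin{equation}\label{eq:chain}
A_3\to A_1\to A_2\to B_2\to B_1,
\end{equation}
in which each operation precedes the next and the total processing time is exactly $s$. Here and below, $J_i$ denotes the operation of job $J$ on $M_i$. This chain leaves $M_1$ and returns to it, so the deadline $s$ fixes the starting time of $A_1$ exactly.

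\subsection{Slots and lags}

Let $H>5E$ be an integer. Both constructions use an integer $\kappa$ and satisfy
\[
s=\ell_1=\kappa H+4E,\qquad e=(\kappa+1)H.
\]
Consider a schedule of makespan less than $e$. In this schedule, $M_1$ works without idle time during $[0,s]$, and no operation is interrupted. For every operation, write
\[
p(o)=H\bar p(o)+x(o),\qquad t(o)=H\bar t(o)+\lambda(o),
\]
where $\bar p(o)$ and $\bar t(o)$ are integers and $x(o),\lambda(o)\in[0,H)$. We call $\bar p(o)$ the \emph{size}, $x(o)$ the \emph{excess}, $\bar t(o)$ the \emph{slot}, and $\lambda(o)$ the \emph{lag} of $o$. Rounding down gives
\begin{equation}\label{eq:round}
\bar t(o)+\bar p(o)\leq\kappa,\qquad\text{and}\qquad
\bar t(o)+\bar p(o)\leq\bar t(o')\quad\text{if $o$ precedes $o'$.}
\end{equation}
Thus the \emph{rounded intervals} $[\bar t(o),\bar t(o)+\bar p(o)]$ of one job or machine lie in $[0,\kappa]$ and have disjoint interiors. A job or machine is \emph{full} if the sizes of its operations sum to $\kappa$. In both constructions, $M_1$ is full.

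\begin{lemma}\label{lem:lag}
Every schedule of makespan less than $e$ has the following properties.
\begin{enumerate}
\item[(a)] In a full job or on a full machine, the slot of an operation equals the total size of the operations preceding it there.
\item[(b)] If $o$ precedes $o'$ in a full job or on a full machine, then $\lambda(o')\geq\lambda(o)+x(o)$.
\item[(c)] The lag of an operation on $M_1$ equals the total excess of the operations preceding it on $M_1$. In particular, it is at most $4E$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:round}, the slot of $o$ is at least the total size of its predecessors. It is also at most $\kappa$ minus the total size of $o$ and its successors. For a full job or machine, the two bounds coincide, which proves~(a).

For~(b), consider $o$ together with the operations between $o$ and $o'$. By~(a), their total size is $\bar t(o')-\bar t(o)$. Hence $t(o')-t(o)\geq H(\bar t(o')-\bar t(o))+x(o)$.

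On $M_1$, the starting time of an operation equals the total processing time of its predecessors. Together with~(a), this gives~(c), since the excesses on $M_1$ sum to $\ell_1-\kappa H=4E$.
\end{proof}

In both constructions, the excess on $M_1$ consists of $x(A_1)=2E$ and a further $2E$ from the partition jobs. Lemma~\ref{lem:lag}(c) therefore has two consequences.
\begin{enumerate}
\item[(d)] An operation on $M_1$ with lag at least $3E$ is preceded by $A_1$.
\item[(e)] If $\lambda(A_1)=E$, then the partition jobs preceding $A_1$ have total length $E$.
\end{enumerate}

\subsection{Case A: three machines}

Let $\kappa=12$, and add the five jobs of Table~\ref{tab:three} to the partition jobs.

\begin{table}[ht]
\centering
\begin{tabular}{c ccc c ccc}
\toprule
&\multicolumn{3}{c}{Processing times}&&\multicolumn{3}{c}{Starting times}\\
\cmidrule{2-4}\cmidrule{6-8}
Job&$M_1$&$M_2$&$M_3$&&$M_1$&$M_2$&$M_3$\\
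\midrule
$A$&$2H+2E$&$3H$&$2H+E$&&$2H+E$&$4H+3E$&$0$\\
$B$&$3H$&$2H+E$&$5H$&&$9H+4E$&$7H+3E$&$2H+E$\\
$P$&$2H$&$3H+E$&$H$&&$0$&$9H+4E$&$7H+E$\\
$Q$&$4H$&$4H+3E$&$4H+5E$&&$4H+3E$&$0$&$8H+3E$\\
$R$&$H$&$0$&$0$&&$8H+3E$&--&--\\
\bottomrule
\end{tabular}
\caption{The three-machine instance and its schedule when a partition exists.}\label{tab:three}
\end{table}

\begin{proposition}\label{prop:three}
If the \textsc{Partition} instance has a solution, then $\OPT\leq12H+8E$. Otherwise, $\OPT\geq13H$.
\end{proposition}

\begin{proof}
Given a solution, process its two halves on $M_1$ during $[2H,2H+E]$ and $[9H+3E,9H+4E]$. Together with the starting times in Table~\ref{tab:three}, this is a feasible schedule of makespan $12H+8E$.

Conversely, consider a schedule of makespan less than $e=13H$. All three machines and the job $Q$ are full. We establish the chain~\eqref{eq:chain} through three claims.

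\medskip\noindent\textit{Claim 1. The operations $Q_2,Q_1,Q_3$ have slots $0,4,8$, respectively. Moreover, $A_1$ precedes $Q_1$, and $Q_1$ precedes $B_1$.}

The operations of $Q$ all have size $4$, so their slots are $0$, $4$, and $8$ in some order. The other sizes are $3,2,3$ on $M_2$ and $2,5,1$ on $M_3$, and neither list has a subset with sum $4$. Lemma~\ref{lem:lag}(a) gives $\bar t(Q_1)=4$. Since $x(Q_3)=5E$, parts~(b) and~(c) show that $Q_3$ cannot precede $Q_1$. This determines the three slots.

It follows that $\lambda(Q_1)\geq x(Q_2)=3E$, so $A_1$ precedes $Q_1$ by~(d). The other predecessors of $Q_1$ on $M_1$ have total size $2$, and hence do not include $B_1$.

\medskip\noindent\textit{Claim 2. The operation $A_2$ has rounded interval $[4,7]$ and precedes $B_2$, which precedes $B_1$.}

By Claim~1, the rounded interval of $B_1$ ends at $11$ or later. Since $B_2$ has size $2$, it precedes $B_1$. Therefore
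\[
t(B_2)\leq s-p(B_1)-p(B_2)=7H+3E.
\]
The first operation on $M_2$ is $Q_2$, and $p(Q_2)+p(P_2)=7H+4E$. Thus $P_2$ follows $B_2$, and the order on $M_2$ begins with either $Q_2,B_2$ or $Q_2,A_2,B_2$.

Since $Q_3$ has slot $8$, the rounded interval of $B_3$ lies in $[0,8]$. It has length $5$, so it contains $[3,5]$. Hence $B_2$ cannot have rounded interval $[4,6]$, which excludes the first order.

\medskip\noindent\textit{Claim 3. The route of job $A$ is $A_3,A_1,A_2$.}

The rounded interval of $A_3$ has length $2$ and lies in $[0,8]$. It overlaps neither $[4,7]$, because of $A_2$, nor $[3,5]$, because of $B_3$. Hence it lies in $[0,3]$, and $\bar t(A_3)\leq1$. As $A_1$ has size $2$, it cannot precede $A_3$. Finally, $\bar t(A_1)\leq2$ by Claim~1, so $A_1$ precedes $A_2$.

\medskip
By Claims~2 and~3, the schedule contains the chain~\eqref{eq:chain}. Its length is
\[
(2H+E)+(2H+2E)+3H+(2H+E)+3H=s.
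\]
Since $B_1$ completes by $s$, the chain starts at time zero and contains no waiting time. Thus $t(A_1)=2H+E$, and~(e) yields a solution of the \textsc{Partition} instance.
\end{proof}

\subsection{Case B: four machines}

A fourth machine allows a shorter horizon. Let $\kappa=4$, and add the four jobs of Table~\ref{tab:four} to the partition jobs.

\begin{table}[ht]
\centering\small
\begin{tabular}{c cccc c cccc}
\toprule
&\multicolumn{4}{c}{Processing times}&&\multicolumn{4}{c}{Starting times}\\
\cmidrule{2-5}\cmidrule{7-10}
Job&$M_1$&$M_2$&$M_3$&$M_4$&&$M_1$&$M_2$&$M_3$&$M_4$\\
\midrule
$A$&$2E$&$H$&$H+E$&$2H+5E$&&$H+E$&$H+3E$&$0$&$2H+5E$\\
$B$&$H$&$H+E$&$H+2E$&$H$&&$3H+4E$&$2H+3E$&$H+E$&$0$\\
$P$&$H$&$H+5E$&$H+5E$&$H+5E$&&$0$&$3H+10E$&$2H+5E$&$H$\\
$Q$&$2H$&$H+3E$&$H+5E$&$0$&&$H+3E$&$0$&$3H+10E$&--\\
\bottomrule
\end{tabular}
\caption{The four-machine instance and its schedule when a partition exists.}\label{tab:four}
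\end{table}

\begin{proposition}\label{prop:four}
If the \textsc{Partition} instance has a solution, then $\OPT\leq4H+15E$. Otherwise, $\OPT\geq5H$.
\end{proposition}

\begin{proof}
Given a solution, process its two halves on $M_1$ during $[H,H+E]$ and $[3H+3E,3H+4E]$. Together with Table~\ref{tab:four}, this is a feasible schedule of makespan $4H+15E$.

Conversely, consider a schedule of makespan less than $e=5H$. All four machines and the jobs $A,B,P,Q$ are full. Call the operations with excess $5E$ \emph{heavy}; they are $A_4,P_2,P_3,P_4$, and $Q_3$. By Lemma~\ref{lem:lag}(b) and~(c), no sequence of precedences within these jobs and machines leads from a heavy operation to an operation on $M_1$.

In particular, $P_1$ is the first operation of $P$ and has slot $0$. Also, $Q_3$ follows $Q_1$, so $\bar t(Q_1)\leq1$. Since $P_1$ has rounded interval $[0,1]$, we obtain
\[
\bar t(Q_1)=1,\qquad\bar t(Q_2)=0,\qquad\bar t(B_1)=3.
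\]

Thus $B_1$ is the last operation of $B$, and no heavy operation precedes an operation of $B$ on any machine. On $M_4$, this gives $\bar t(B_4)=0$. On $M_3$, only $A_3$ can precede $B_3$, and $B_3$ cannot share slot $0$ with $B_4$. Hence $\bar t(A_3)=0$ and $\bar t(B_3)=1$. The remaining operation $B_2$ has slot $2$. Its predecessors on $M_2$ must be $Q_2$ and $A_2$, so $\bar t(A_2)=1$.

The schedule therefore contains the chain $A_3\to B_3\to B_2\to B_1$, whose length is
\[
(H+E)+(H+2E)+(H+E)+H=s.
\]
Consequently, $A_3$ starts at time zero and precedes $A_1$. Moreover, $\lambda(Q_1)\geq x(Q_2)=3E$, so $A_1$ precedes $Q_1$ by~(d). Hence $\bar t(A_1)\leq1$, and~\eqref{eq:round} shows that $A_2$ cannot precede $A_1$.

We have established the chain~\eqref{eq:chain}, whose length is
\[
(H+E)+2E+H+(H+E)+H=s.
\]
Thus $t(A_1)=H+E$, and~(e) yields a solution of the \textsc{Partition} instance.
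\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:hard}
Unless $\PNP$, the problem $\prob$ has no $\rho$-approximation algorithm with $\rho<13/12$ if $m=3$, or with $\rho<5/4$ if $m\geq4$. This holds even if $s=\ell_1$ and all processing times are positive.
\end{theorem}

\begin{proof}
Use Case~A if $m=3$, and Case~B with $m-4$ additional unused machines if $m\geq4$. Given $\rho<(\kappa+1)/\kappa$, choose an integer constant $\gamma>5$ with
\[
\rho(\kappa\gamma+16)<(\kappa+1)\gamma,
\]
and set $H=\gamma E$. To make all processing times positive, multiply all data by $mn$ and then replace each zero processing time by $1$. At most $mn$ operations are added, and none of them belongs to $M_1$.

If a partition exists, we can append the added operations to the scaled schedule of Proposition~\ref{prop:three} or~\ref{prop:four}. The makespan is then at most $mn(\kappa\gamma+16)E$. If no partition exists, every schedule has makespan at least $mn(\kappa+1)\gamma E$, even after the added operations are deleted. A $\rho$-approximation algorithm would distinguish the two cases.
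\end{proof}

No operation is interrupted in a schedule of makespan less than $e$. Theorem~\ref{thm:hard} therefore also holds if an interrupted operation must be partly or wholly repeated, that is, in the semi-resumable and non-resumable models.

\section{Several maintenance periods}\label{sec:several}

We now allow at most $h_i$ MPs on machine $M_i$, where $h_i\in\{0,1,2,\ldots\}\cup\{\infty\}$ and $h_1\geq\cdots\geq h_m$. The vector $(h_1,\ldots,h_m)$ is fixed, and the MPs are part of the input. A second machine with an MP makes the gap considerably larger.

\begin{proposition}\label{prop:two}
Let $m\geq3$, and let each of $M_1$ and $M_2$ have one MP. Unless $\PNP$, there is no $\rho$-approximation algorithm with $\rho<2$.
\end{proposition}

\begin{proof}
Let $H=\gamma E$, where $\gamma>6$ is an integer constant with $\rho(\gamma+8)<2\gamma$. To the partition jobs, add three jobs with the following processing times on $(M_1,M_2,M_3)$:
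\[
J:(E,\,E,\,H+6E),\qquad U:(H,\,4E,\,0),\qquad W:(0,\,H+E,\,0).
\]
Then $\ell_1=H+3E$ and $\ell_2=H+6E$. For $i=1,2$, the MP on $M_i$ is $[\ell_i,2H]$.

Suppose that a partition exists. On $M_1$, process one half, then $J_1$, then $U_1$, and then the other half. On $M_2$, use the order $J_2,W_2,U_2$. Both machines work without idle time from time zero, and $J_3$ starts at $2E$. This schedule is feasible and has makespan $H+8E$.

Conversely, suppose that a schedule has makespan less than $2H$. Then $M_i$ works exactly during $[0,\ell_i]$ for $i=1,2$. Job $U$ has length $H+4E>\ell_1$, so $U_1$ precedes $U_2$. It follows that $t(U_2)\geq H$ and $t(U_1)\leq\ell_2-(H+4E)=2E$.

Since $p(J_3)=\ell_2$, the operation $J_3$ follows both $J_1$ and $J_2$. It starts before $2H-\ell_2<H$, so $J_1$ and $J_2$ complete before time $H$. Hence $J_2$ is first on $M_2$ and runs during $[0,E]$, and $J_1$ precedes $U_1$. This forces $J_1$ to run during $[E,2E]$. The partition jobs preceding it have total length $E$.

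A $\rho$-approximation algorithm would therefore decide \textsc{Partition}, because $\rho(H+8E)<2H$.
\end{proof}

This completes the following classification. Part~1 is the theorem of~\cite{sw}, and part~4 uses the standard deadline argument (see~\cite{breit,kubzin}). The lower bounds in parts~2 and~3 are the new ingredients.

\begin{theorem}\label{thm:patterns}
Fix $m\geq3$ and assume $\mathsf{P}\neq\mathsf{NP}$. In the resumable model, the following statements hold.
\begin{enumerate}
\item If $h_1=0$, there is a PTAS.
\item If $h_1\geq1$ and $h_2=0$, the ratio $2+\varepsilon$ is achievable for every $\varepsilon>0$, but there is no PTAS.
\item If $h_1=h_2=1$ and $h_3=0$, the ratio $2+\varepsilon$ is achievable for every $\varepsilon>0$, but no ratio below $2$ is achievable.
\item In all other cases, no constant ratio is achievable.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in parts~2 and~3 are Theorem~\ref{thm:hard} and Proposition~\ref{prop:two}. For the upper bounds, first schedule only the operations on the machines with $h_i\geq1$. In part~2, processing them consecutively is optimal. In part~3, use the PTAS of Kubzin et al.~\cite{kubzin} for the resumable two-machine open shop with one MP on each machine. After this schedule ends, process the operations on the other machines according to the PTAS of~\cite{sw} for open shops with a fixed number of continuously available machines. With accuracy $\varepsilon/2$, each of the two phases lasts at most $(1+\varepsilon/2)\OPT$.

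In part~4, either $h_3\geq1$, or $h_1\geq2$ and $h_2\geq1$. Deciding whether the optimal makespan is at most a given $D$ is NP-hard both for $O3\Vert C_{\max}$~\cite{gonzalez} and for $O2\mid r\text{-}a(M_1)\mid C_{\max}$~\cite{breit}. Start from the former problem in the first case and from the latter in the second. Given an integer $\rho\geq2$, make each machine of that instance additionally unavailable during $[D,\rho D]$. This adds at most one MP per machine. The optimum remains at most $D$ for a yes-instance and exceeds $\rho D$ for a no-instance, so a $\rho$-approximation algorithm would decide the problem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We examined open shops with a fixed number $m\geq3$ of machines in the resumable model. Unless $\PNP$, a single MP already excludes a PTAS, because a chain of operations that leaves the affected machine and returns to it can fix a starting time exactly. Separated schedules contain no such chain, and they lead to a $(3/2+\varepsilon)$-approximation algorithm. With one MP on each of two machines, the approximation threshold is $2$.

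The exact threshold for a single MP remains open. It lies between $13/12$ and $3/2$ for $m=3$, and between $5/4$ and $3/2$ for $m\geq4$. It would also be interesting to know whether a ratio below $2$ is achievable when one machine has several MPs.

\end{document}
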